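\documentclass[a4paper,11pt]{article}
\usepackage{a4wide,amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ce}{\mathcal E}
\newcommand{\cc}{\mathcal C}
\newcommand{\ck}{\mathcal K}
\newcommand{\cg}{\mathcal G}
\newcommand{\um}{\underline\mu}
\newcommand{\hyp}{\textup{($\mathcal A$)}}
\DeclareMathOperator{\err}{err}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{The maximal speed-up of sample average importance sampling for jump processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Importance sampling for jump diffusions can be tuned by minimizing a sample
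average of the variance over the drifts and the jump intensities. We determine,
on the logarithmic scale, the largest gain this can bring. Consider a method
with a fixed number $k\ge2$ of stages of $n$ samples, whose parameters stay in
the convex hull of the initial parameter and the past samples. For every
nonnegative payoff and in every dimension, crude Monte Carlo with
$n^{(1+o(1))\Gamma}$ samples has a relative $L^1$ error at most that of the
method plus $o(1)$. The exponent $\Gamma$ is explicit, and equals $k^2$ without
jumps. For two stages, it is asymptotic to $\log\log n/\log\log\log n$ for
fixed intensities, and its supremum over all intensities is asymptotic to
$\log n/\log\log n$. The sample average algorithm attains these exponents in
dimension one, on exponential payoffs depending on $n$.
\end{abstract}

\section{Introduction}

An automatic importance sampling method has to learn its change of measure from
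simulations. \citet{BLL} proposed such a method for jump diffusions: a pilot run
selects a drift and new jump intensities, and a second run computes the price.
They proved a central limit theorem with the smallest variance available in the
family. For a fixed payoff and a budget tending to infinity, no other rule for
selecting the parameter does better. This says nothing about the budget at which
the method starts to be accurate. In this work, we compare that budget with the
one required by crude Monte Carlo, for all payoffs at once.

For $z=(\theta,\lambda)\in\Theta=\R^d\times(0,\infty)^p$, let $P_z$ be the law
of $X=(G,N)$, where $G$ is normal with mean $\theta$ and identity covariance,
$N_i$ is Poisson with mean $\lambda_i$, and all the coordinates are independent.
The model is $P=P_{z_0}$ with $z_0=(0,\mu)$. We have $dP_z/dP=e^{L_z}$ with
\[
L_z(g,\nu)=\theta\cdot g-\frac{|\theta|^2}{2}
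+\sum_{i=1}^p\Big(\nu_i\log\frac{\lambda_i}{\mu_i}-\lambda_i+\mu_i\Big).
\]
The quantity to compute is
\[
\ce=\E[f(X,U)]\in(0,\infty),\qquad X\sim P,
\]
where $f\ge0$ is measurable. The variable $U$ is independent of $X$ and collects
the randomness whose law is never changed, such as the jump sizes.

\begin{algo}\label{algo}
Fix $k\ge2$ and sample sizes $n_1,\dots,n_k$. For $j=1,\dots,k$:
\begin{enumerate}
\item Using the past, choose parameters $\zeta_{j,r}\in\Theta$ and probability
weights $\pi_{j,r}$, where $r$ ranges over a fixed finite set. Put
$\rho_j=\sum_r\pi_{j,r}\exp(L_{\zeta_{j,r}})$.
\item Conditionally on the past, draw i.i.d.\ samples $(X_{j,l})_{l\le n_j}$
from the mixture $\rho_j\,dP$, and independent copies $(U_{j,l})_{l\le n_j}$ of $U$.
\end{enumerate}
Return the unbiased estimator
$M=\frac1{n_k}\sum_{l}f(X_{k,l},U_{k,l})/\rho_k(X_{k,l})$.
\end{algo}

Let $\cc_j$ be the convex hull of $z_0$ and of the samples $X_{i,l}$ with
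$i\le j$. Our only assumption on the selection rule is
\begin{itemize}
\item[\hyp] $\zeta_{j,r}\in\cc_{j-1}$ for all $j$ and $r$.
\end{itemize}
The rule may otherwise use full knowledge of $f$. The main example is the
\emph{sample average algorithm}. It takes $\rho_j=\exp(L_{Z_{j-1}})$, where
$Z_0=z_0$ and $Z_j$ minimizes over $\Theta$ the estimated second moment
\[
v_j(z)=\frac1{n_j}\sum_{l}f(X_{j,l},U_{j,l})^2\,
e^{-L_z(X_{j,l})-L_{Z_{j-1}}(X_{j,l})}.
\]
We set $Z_j=Z_{j-1}$ when there is no unique minimizer. For $k=2$, this is the
algorithm of \citet{BLL}.

\begin{lemma}\label{lem:foc}
A minimizer $z$ of $v_j$ is the average of the $X_{j,l}$ with weights
proportional to the terms of $v_j(z)$, unless all these terms vanish. Hence the
sample average algorithm satisfies \hyp.
\end{lemma}
This is the equation $\nabla v_j(z)=0$, because $\nabla_\theta L_z=g-\theta$ and
$\lambda_i\partial_{\lambda_i}L_z=\nu_i-\lambda_i$. For the same reason, \hyp{}
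holds in this family for the cross-entropy method started at $z_0$, with any
intermediate levels \citep{RK}, and for weighted EM updates of mixtures
\citep{Cappe}. How many crude samples can such a method replace? Does the answer
depend on the dimension, or on the presence of jumps?

Earlier work follows two lines. The first proves that adaptive methods
asymptotically reach the variance of the best parameter for a fixed payoff; see
\citet{JL} for Gaussian vectors, and \citet{Badowski} and \citet{DP} for several
stages. The second determines the sample size needed with a \emph{given}
sampling law. \citet{CD} showed that it is about the exponential of a relative
entropy when the log-likelihood ratio is concentrated. \citet{BS} and
\citet{BFMS} obtained sharp criteria without this concentration. These criteria
do not account for the cost of finding the sampling law: an exponential payoff
has a zero variance parameter, for which one sample is enough. That cost was
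studied by \citet{BSS} and \citet{BMS}, who ask how the sample size of
particular cross-entropy schemes should grow with the dimension. We know of no
earlier bound on the gain of adaptation which holds for every payoff and every
dimension.

In Section~\ref{sec:param}, we locate the parameters which can be reached under
\hyp. In Section~\ref{sec:mc}, we deduce a non-asymptotic comparison with crude
Monte Carlo (Theorem~\ref{thm:main}). For fixed $k$, it shows that $k$ stages of
$n$ samples are matched in relative $L^1$ error, up to $o(1)$, by
$n^{(1+o(1))\Gamma}$ crude samples. The exponent depends only on $k$, $n$ and the
smallest intensity, and behaves as follows when $n\to\infty$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lll}
\hline
 & $k=2$ & any fixed $k\ge2$\\
\hline
No jumps & $4$ & $k^2$\\
Fixed intensities & $\log\log n/\log\log\log n$ & $\log\log n/\log^{(k+1)}n$\\
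Supremum over the intensities & $\log n/\log\log n$ & $\log n/\log^{(k)}n$\\
\hline
\end{tabular}
\end{center}
Theorem~\ref{thm:sharp} shows that the sample average algorithm attains every
entry in dimension one. Section~\ref{sec:apps} applies the results to
discretized jump diffusions.

\paragraph{Notations.}
\begin{itemize}
\item $\log^{(j)}$ is the $j$-th iterate of the logarithm, and $F^{\circ j}$ that
of a map $F$.
\item $\um=\min_i\mu_i$, with $\um=\infty$ if $p=0$.
\item $\bar M_K$ is the crude Monte Carlo estimator of $\ce$ with $K$ samples.
\item $\err(M)=\E|M-\ce|/\ce$. It is at most the relative standard deviation, so
our lower bounds also apply to the variance.
\item For $x,y>0$, $I(y|x)=y\log(y/x)-y+x$. The relative entropy of $P_z$ with
respect to $P_{z'}$ is
$I(z|z')=|\theta-\theta'|^2/2+\sum_iI(\lambda_i|\lambda_i')$.
\item For $q>1$, $\psi_q(t)=t^q-1-q(t-1)$ and
\[
R_q(z)=\log\int e^{qL_z}dP=\frac{q(q-1)}2|\theta|^2+\sum_i\mu_i\psi_q(\lambda_i/\mu_i).
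\]
\end{itemize}

\section{Locating the importance sampling parameters}\label{sec:param}

\subsection{Properties of entropy chains}

The largest of $n$ Poisson samples with mean $x$ lies near the solution $y>x$ of
$I(y|x)=\log n$. We iterate this relation. For $x,b>0$, let $F_b(x)$ be the
unique $y>x$ such that $I(y|x)=b$. It is continuous and increasing in $x$ and
$b$, and $F_{tb}(tx)=tF_b(x)$. Define
\[
H(x;b_1,\dots,b_k)=I\big(F_{b_k}\circ\dots\circ F_{b_1}(x)\,\big|\,x\big),
\qquad
H(\infty;b_1,\dots,b_k)=\Big(\sum_j\sqrt{b_j}\Big)^2,
\]
and $\Gamma_k(c)=H(c;1,\dots,1)$, with $k$ ones. Then
$H(x;b,\dots,b)=b\,\Gamma_k(x/b)$ and $1=\Gamma_1<\Gamma_2<\cdots$.

\begin{lemma}\label{lem:gamma}\hfill
\begin{enumerate}
\item[(i)] $H(\cdot\,;b_1,\dots,b_k)$ is continuous on $(0,\infty]$.
\item[(ii)] As $c\to0$, $F_1^{\circ k}(c)\sim1/\log^{(k)}(1/c)$ and
$\Gamma_k(c)\sim\log(1/c)/\log^{(k)}(1/c)$.
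\item[(iii)] For $k\ge2$, $\inf_c\Gamma_k(c)/\Gamma_{k-1}(c)>1$. For $k\ge1$,
$\Gamma_k(tc)/\Gamma_k(c)\to1$ as $t\to1$, uniformly in $c\in(0,\infty]$.
\end{enumerate}
\end{lemma}

\begin{proof}
As $x\to\infty$, $I(x+t\sqrt x|x)\to t^2/2$ locally uniformly in $t$. Hence
$F_b(x)-x\sim\sqrt{2bx}$, and (i) follows by adding the $k$ increments. As
$c\to0$, $I(t/\log(1/c)\,|\,c)\to t$ for each $t>0$. Hence
$F_1(c)\sim1/\log(1/c)$, and (ii) follows by iterating and substituting in $I$.
The claims in (iii) follow from (ii) near $c=0$, and from continuity on the
compact sets $[c_0,\infty]$.
\end{proof}

The next lemma shows that a multidimensional chain of parameters does no better
than a scalar chain started at the smallest intensity.

\begin{lemma}\label{lem:chain}
Let $x_0\in(0,\infty)$, $x_j=F_{b_j}(x_{j-1})$ and
$q=\log(x_k/x_0)/\log(x_{k-1}/x_0)>1$. For $1\le j<k$, let
$z_j=(\theta^j,\lambda^j)\in\Theta$ satisfy $I(z_j|z_{j-1})\le b_j$ and
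\begin{equation}\label{eq:cap}
\lambda_i^j/\mu_i\le x_j/x_0\quad\text{for all }i.
\end{equation}
Then
\[
qb_k+R_q(z_{k-1})\le(q-1)H(x_0;b_1,\dots,b_k).
\]
Condition \eqref{eq:cap} holds automatically if $x_0\le\um$.
\end{lemma}

\begin{proof}
If $x_0\le\um$, the numbers $y_j=x_0\lambda_i^j/\mu_i$ satisfy $y_0=x_0$ and
$I(y_j|y_{j-1})\le(x_0/\mu_i)b_j\le b_j$. By induction
$y_j\le F_{b_j}(y_{j-1})\le x_j$, which is \eqref{eq:cap}.

Let $h(t)=t\log t-t+1$. For any $s>1$ and $\bar t>1$, we claim that
$\kappa=\psi_s(\bar t)/h(\bar t)$ satisfies
\begin{equation}\label{eq:kappa}
\kappa\ge s(s-1),\qquad \psi_s\le\kappa h\quad\text{on }(0,\bar t\,].
\end{equation}
Both $\psi_s$ and $h$ vanish at $1$ together with their derivatives, and
$\psi_s''/h''=s(s-1)t^{s-1}$. This gives the first inequality, and the second on
$(0,1]$. On $[1,\bar t\,]$, the function $\kappa h-\psi_s$ is first convex and
then concave. It is nonnegative on the convex part because it has a double zero
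at $1$. It is then nonnegative on the concave part because it vanishes at
$\bar t$. This proves \eqref{eq:kappa}.

Put $H_j=I(x_j|x_0)=x_0h(x_j/x_0)$ and $q_j=\log(x_{j+1}/x_0)/\log(x_j/x_0)$.
Suppose that $I(z_j|z_0)\le H_j$, as is the case for $j=1$. Applying
\eqref{eq:kappa} to each coordinate with $s=q_j$ and $\bar t=x_j/x_0$, we get
\begin{equation}\label{eq:step}
R_{q_j}(z_j)\le\kappa I(z_j|z_0)\le x_0\psi_{q_j}(x_j/x_0)
=(q_j-1)H_{j+1}-q_jb_{j+1}.
\end{equation}
The equality holds because both sides equal $x_{j+1}-x_0-q_j(x_j-x_0)$. For
$j=k-1$, this is the conclusion. For $j<k-1$, we write
$I(z_{j+1}|z_0)=I(z_{j+1}|z_j)+\int L_{z_j}dP_{z_{j+1}}$. The entropy inequality
gives
\[
(q_j-1)\int L_{z_j}dP_{z_{j+1}}
\le I(z_{j+1}|z_j)+\log\int e^{(q_j-1)L_{z_j}}dP_{z_j}\le b_{j+1}+R_{q_j}(z_j).
\]
With \eqref{eq:step}, this yields $I(z_{j+1}|z_0)\le H_{j+1}$ and completes the
induction.
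\end{proof}

\subsection{Tracking the conditional means}

The parameters of the algorithm do not form a chain with small steps. A single
sample $X_{1,1}$ belongs to $\cc_1$, and its Gaussian part has squared norm about
$d$. We therefore track their means over events which are not too small. Fix
$\alpha\in(0,1)$, and call \emph{weight} any random variable $w$ with
$0\le w\le1/\alpha$ and $\E[w]=1$. Let
\[
\ck_j=\big\{\E[wZ]\;:\;w\text{ a weight},\ Z\text{ a random point of }
\cc_j\cap\Theta\big\}\subset\Theta .
\]
No adaptedness is required of $w$ or $Z$. By induction on $j$, the samples are
integrable under \hyp, and so is $Z$. For a fixed $Z$, such sets are the zonoid
trimmed regions of \citet{KM}. The first bound below uses the usual exponential
moment argument for selection bias \citep[see][]{RZ}.

\begin{prop}\label{prop:hull}
Assume \hyp, and let $z=(\theta,\lambda)\in\ck_j$ with $j\ge1$.
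\begin{enumerate}
\item[(i)] There is $z'\in\ck_{j-1}$ such that $I(z|z')\le\log((n_j+1)/\alpha)$.
\item[(ii)] If $n\ge\max(n_1,\dots,n_j)$, then
$\lambda_i/\mu_i\le n(4+\log n)^j/\alpha$ for all $i$.
\end{enumerate}
\end{prop}

\begin{proof}
(i) For $u=(u',u'')\in\R^d\times\R^p$, the log-Laplace transform of $P_z$ is
\[
\Lambda_z(u)=u'\cdot\theta+\frac{|u'|^2}2+\sum_i\lambda_i(e^{u_i''}-1).
\]
It is affine in $z$, it satisfies $u\cdot z\le\Lambda_z(u)$ on the closure of
$\Theta$, and $I(z|z')=\sup_u\{u\cdot z-\Lambda_{z'}(u)\}$.

Let $z=\E[wZ]$. Write $Z=c_0Y+\sum_lc_lX_{j,l}$, with $Y\in\cc_{j-1}$ and
measurable convex coefficients. Let $Y_l\in\cc_{j-1}\cap\Theta$ be the parameter
of the mixture component from which $X_{j,l}$ was drawn, and put
$Z'=c_0Y+\sum_lc_lY_l$. Then $Z'\in\cc_{j-1}\cap\Theta$, since either $c_0<1$ or
$Z'=Z$. For deterministic $u$, affinity and the convexity of the exponential give
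\[
e^{u\cdot Z-\Lambda_{Z'}(u)}\le1+\sum_le^{u\cdot X_{j,l}-\Lambda_{Y_l}(u)}.
\]
The right hand side has expectation $n_j+1$. With $z'=\E[wZ']\in\ck_{j-1}$,
Jensen's inequality yields
\[
u\cdot z-\Lambda_{z'}(u)=\E\big[w\,(u\cdot Z-\Lambda_{Z'}(u))\big]
\le\log\frac{n_j+1}{\alpha}.
\]
It remains to take the supremum over $u$.

(ii) Let $m_j$ be the maximum over $\cc_j$ of the $i$-th Poisson coordinate, and
$N^*$ its maximum over the samples of stage $j$. Given the past, the mean of
$N^*$ is at most $nm_{j-1}$. Bounding $e^{N^*}$ by a sum shows that it is also at
most $\log n+(e-1)m_{j-1}$. Now either $m_{j-1}=\mu_i$ or $m_{j-1}\ge1$. We use
the first bound in the first case and the second otherwise, and obtain
\[
\E[m_j]\le\E[m_{j-1}+N^*]\le n\mu_i+(3+\log n)\E[m_{j-1}].
\]
Hence $\E[m_j]\le n\mu_i(4+\log n)^j$, while $\lambda_i\le\E[m_j]/\alpha$.
\end{proof}

\subsection{From conditional means to likelihood ratios}

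We now need to control the random density $\rho_k$. Its expectation is of no
use. If $p=0$ and the second stage is centred at $X_{1,1}$, then
$\E[\rho_2]\,dP$ is the normal law with covariance $2I_d$, which is nearly
singular with respect to $P$ for large $d$. The key result is that the
\emph{quantiles} of a random likelihood ratio obey the same moment bound as if
the parameter were one of its conditional means.

\begin{prop}\label{prop:quantile}
Let $\rho=\sum_r\pi_r\exp(L_{\zeta_r})$ be a finite mixture, with random
probability weights $\pi_r$ and integrable random parameters $\zeta_r\in\Theta$.
Let $\ck$ be the set of all $\E[wZ]$, where $w$ is a weight and $Z$ a random
convex combination of the $\zeta_r$. Define
\[
Q(x)=\inf\{t\ge0\;:\;\P(\rho(x)>t)\le\alpha\}.
\]
Then, for every $q>1$,
\[
\int Q^q\,dP\le\alpha^{-q}\exp\Big(\sup_{z\in\ck}R_q(z)\Big).
\]
\end{prop}

The proof reveals $x$ in small increments, and follows a posterior law of the
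parameter whose density is capped at $1/\alpha$. Constraining exponential weights
in this way is an idea from online learning \citep{HW}. The potential $V$ below
is an optimized certainty equivalent in the sense of \citet{BT}.

\begin{proof}
Write $R=\sup_\ck R_q$ and assume that it is finite.

\emph{Step 1: reduction to a finite probability space.} Let $(\cg_m)$ be an
increasing sequence of finite $\sigma$-algebras generating
$\sigma((\pi_r,\zeta_r)_r)$. Replace $\pi_r$ and $\zeta_r$ by their conditional
expectations given $\cg_m$, and call $\rho^m$ and $Q^m$ the resulting mixture and
quantile. If $w$ and the $c_r$ are $\cg_m$-measurable, then
$\E[w\sum_rc_r\E[\zeta_r|\cg_m]]=\E[w\sum_rc_r\zeta_r]$. So the set $\ck$ built
on $(\Omega,\cg_m)$ is contained in the original one. By martingale convergence,
$\rho^m(x)\to\rho(x)$ a.s. If $t<Q(x)$, Fatou's lemma gives
$\P(\rho^m(x)>t)>\alpha$ for large $m$. Hence $Q\le\liminf Q^m$. By Fatou's lemma
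again, we may assume that $\Omega$ is finite.

\emph{Step 2: a potential.} Let $\phi(t)=t$ for $0<t\le1$ and $\phi(t)=1+\log t$
for $t\ge1$. This function is positive, increasing, concave and $C^1$. It
satisfies $t\phi'(t)=\min(t,1)$ and $\phi(t)\ge1+\log t$. For a positive random
variable $Y$, put
\[
V(Y)=\min_{v>0}\Big\{\log v+\frac1\alpha\E[\phi(Y/v)]-1\Big\}.
\]
As $\alpha<1$, the expression in braces tends to infinity when $v\to0$ or
$v\to\infty$, so the minimum is attained. The choice $v=1/\alpha$ shows that
$V(1)\le\log(1/\alpha)$. If $\P(Y>t)>\alpha$, the expression in braces is at
least $\log v+\phi(t/v)-1\ge\log t$. Therefore
\begin{equation}\label{eq:QV}
Q(x)\le e^{V(\rho(x))}.
\end{equation}
At a minimizer $v$, we have $\E[\min(Y/v,1)]=\alpha$, so that
$w_Y=\min(Y/v,1)/\alpha$ is a weight. Let $A$ be a positive random variable and
$a=\E[w_YA]$. By concavity,
\[
\phi\Big(\frac{YA}{va}\Big)\le\phi\Big(\frac Yv\Big)+\alpha w_Y\Big(\frac Aa-1\Big),
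\]
and the last term has mean zero. Using $va$ in the definition of $V(YA)$, we get
\begin{equation}\label{eq:V}
V(YA)\le V(Y)+\log\E[w_YA].
\end{equation}

\emph{Step 3: one small increment.} On another probability space, with
expectation $\E'$, let $\xi_1,\dots,\xi_m$ be i.i.d.\ copies of $\xi=(g,\nu)$.
Here $g$ is centred normal with covariance $I_d/m$, and $\nu$ is an independent
Poisson vector with parameter $\mu/m$. Then $X=\sum_s\xi_s$ has law $P$, and
$L_z(X)=\sum_s\ell_z(\xi_s)$ with
\[
\ell_z(g,\nu)=\theta\cdot g-\frac{|\theta|^2}{2m}
+\sum_i\Big(\nu_i\log\frac{\lambda_i}{\mu_i}-\frac{\lambda_i-\mu_i}m\Big).
\]
Let $\chi$ be a probability measure on the finite set of all the values of the
$\zeta_r$, with barycentre $\bar z=(\bar\theta,\bar\lambda)$. Put
$\Psi_\chi(\xi)=\int e^{\ell_z(\xi)}\chi(dz)$. We claim that, uniformly in $\chi$,
\begin{equation}\label{eq:incr}
\E'[\Psi_\chi(\xi)^q]=1+\frac{R_q(\bar z)}m+O(m^{-3/2}).
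\end{equation}
On $\{\nu=0\}$, Taylor's formula in $(g,1/m)$ gives
\[
\Psi_\chi^q=1+q\,\bar\theta\cdot g+\frac{q(q-1)}2(\bar\theta\cdot g)^2
+\frac q2\int\Big((\theta\cdot g)^2-\frac{|\theta|^2}m\Big)\chi(dz)
-\frac qm\sum_i(\bar\lambda_i-\mu_i),
\]
up to an error of at most $C(|g|+m^{-1/2})^3e^{C|g|}$, with $C$ independent of
$\chi$ and $m$. The linear term and the integral have mean zero. Thus $\{\nu=0\}$
contributes
\[
1+\frac1m\Big(\frac{q(q-1)}2|\bar\theta|^2-q\sum_i(\bar\lambda_i-\mu_i)
-\sum_i\mu_i\Big)+O(m^{-3/2}).
\]
A single jump, in coordinate $i$, contributes
$\frac{\mu_i}m(\bar\lambda_i/\mu_i)^q+O(m^{-3/2})$. Two or more jumps contribute
$O(m^{-2})$, because $\Psi_\chi^q\le Ce^{C|g|+C|\nu|}$. Adding these terms proves
\eqref{eq:incr}.

\emph{Step 4: iteration.} Let
$Y_s=\sum_r\pi_r\exp(\sum_{s'\le s}\ell_{\zeta_r}(\xi_{s'}))$, so that $Y_0=1$ and
$Y_m=\rho(X)$. Fix $\xi_1,\dots,\xi_{s-1}$. Then
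$Y_s/Y_{s-1}=\sum_rc_r\exp(\ell_{\zeta_r}(\xi_s))$, with random convex
coefficients $c_r$ which do not depend on $\xi_s$. By \eqref{eq:V},
\[
e^{V(Y_s)-V(Y_{s-1})}\le\Psi_\chi(\xi_s),\qquad
\chi=\E\Big[w_{Y_{s-1}}\sum_rc_r\delta_{\zeta_r}\Big].
\]
The measure $\chi$ does not depend on $\xi_s$, and its barycentre belongs to
$\ck$. We integrate successively over $\xi_m,\dots,\xi_1$. By \eqref{eq:QV} and
\eqref{eq:incr},
\[
\int Q^qdP\le\E'\big[e^{qV(Y_m)}\big]
\le\alpha^{-q}\Big(1+\frac Rm+O(m^{-3/2})\Big)^m .
\]
Letting $m\to\infty$ ends the proof.
\end{proof}

\section{Adaptive versus crude Monte Carlo}\label{sec:mc}

\subsection{A lower bound for every payoff}

\begin{thm}\label{thm:main}
Assume \hyp. Let $\alpha\in(0,1)$, $b_j\ge\log((n_j+1)/\alpha^2)$ and
$H=H(\um;b_1,\dots,b_k)$. For every $f\ge0$ with $0<\ce<\infty$ and every $K\ge1$,
\begin{equation}\label{eq:main}
\err(M)\ge\err(\bar M_K)-6\alpha-\sqrt{e^H/K}.
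\end{equation}
If moreover $e^{b_1}\ge n(4+\log n)^k/\alpha$ for some $n\ge\max_jn_j$, then
\eqref{eq:main} also holds with $H=H(e^{-b_1};b_1,\dots,b_k)$, whatever the
intensities.
\end{thm}

We show that the algorithm misses the region $\{f>e^H\ce\}$, whereas crude Monte
Carlo handles its complement. The truncation follows \citet{CD}.

\begin{proof}
Let $x_0=\um$ for the first claim and $x_0=e^{-b_1}$ for the second. When $p=0$,
we prove the first claim with an arbitrary finite $x_0$ in place of $\um$, and
let $x_0\to\infty$ using Lemma~\ref{lem:gamma}(i). Define $x_j$ and $q$ as in
Lemma~\ref{lem:chain}.

Since $\ck_0=\{z_0\}$, Proposition~\ref{prop:hull}(i) shows that each point of
$\ck_{k-1}$ ends a chain $z_j\in\ck_j$ with $I(z_j|z_{j-1})\le b_j$. For the first
claim, \eqref{eq:cap} is automatic. For the second, $I(1|x_0)=b_1-1+x_0\le b_1$,
so $x_j\ge1$ and $x_j/x_0\ge e^{b_1}$ for $j\ge1$. Then \eqref{eq:cap} follows
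from Proposition~\ref{prop:hull}(ii). In both cases, Lemma~\ref{lem:chain} and
Proposition~\ref{prop:quantile} show that the quantile $Q$ of $\rho_k$ satisfies
\begin{equation}\label{eq:moment}
\int(n_kQ)^qdP\le n_k^q\,\alpha^{-q}e^{(q-1)H-qb_k}\le\alpha^qe^{(q-1)H}.
\end{equation}

We may assume that $\ce=1$. From now on, $P$ also denotes the law of $(X,U)$. Let
$B=\{f>e^H\}$ and $\beta=\int_Bf\,dP$. Write $M=M'+M''$, where $M''$ collects the
samples which fall in $B$. By the subadditivity of $\min(1,\cdot)$, and because
$\P(\rho_k(x)>Q(x))\le\alpha$ for each $x$,
\[
\E[\min(1,M'')]\le\E\int_B\min(n_k\rho_k,f)\,dP
\le\alpha+\int_B\min(n_kQ,f)\,dP .
\]
On $B\cap\{n_kQ\le\alpha e^H\}$, the last integrand is at most $\alpha f$. On
$\{n_kQ>\alpha e^H\}$, it is at most $(n_kQ)^q(\alpha e^H)^{1-q}$, whose integral
is at most $\alpha$ by \eqref{eq:moment}. Hence $\E[\min(1,M'')]\le3\alpha$.

We have $(1-M)_+\ge1-M'-\min(1,M'')$ and $\E[M']=1-\beta$. As $M$ is unbiased,
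\[
\err(M)=2\,\E[(1-M)_+]\ge2\beta-6\alpha .
\]
On the other hand, let $\bar M'_K\le\bar M_K$ be the crude estimator for
$f\mathbf 1_{B^c}$. It has mean $1-\beta$ and variance at most $e^H/K$. Thus
\[
\err(\bar M_K)=2\,\E[(1-\bar M_K)_+]
\le2\beta+2\,\E[(1-\beta-\bar M_K')_+]\le2\beta+\sqrt{e^H/K}.\qedhere
\]
\end{proof}

The exponent announced in the introduction is
\[
\Gamma(k,n,\um)=\Gamma_k\Big(\frac{\max(\um,1/n)}{\log n}\Big).
\]
The entries of the table follow from Lemma~\ref{lem:gamma}(i) and (ii).

\begin{cor}\label{cor}
Fix $k\ge2$ and $\varepsilon>0$. There is a sequence $\delta_n\to0$, depending
only on $k$ and $\varepsilon$, with the following property. For all $d$, $p$,
$\mu$, all $f\ge0$ with $0<\ce<\infty$, and all algorithms satisfying \hyp{} with
$\max_jn_j\le n$,
\[
\err(M)\ge\err(\bar M_K)-\delta_n\qquad\text{whenever }
K\ge n^{(1+\varepsilon)\Gamma(k,n,\um)}.
\]
\end{cor}

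\begin{proof}
Take $\alpha=1/\log n$ and $b_j=b=\log(n(4+\log n)^k/\alpha^2)\sim\log n$. If
$\um\ge1/n$, we use the first claim of Theorem~\ref{thm:main}. Then
$H=b\,\Gamma_k(\um/b)\sim\Gamma(k,n,\um)\log n$ uniformly in $\um$, by
Lemma~\ref{lem:gamma}(iii). If $\um<1/n$, we use the second claim. Then
$H=b\,\Gamma_k(e^{-b}/b)$, and the same equivalence follows from
Lemma~\ref{lem:gamma}(ii). Since $\Gamma_k\ge1$, we get
$e^H/K\le n^{-\varepsilon/2}$ for large $n$.
\end{proof}

\begin{rem}
Suppose that $p=0$. With a pilot run of size $n^\beta$ and a final run of size
$n$, as in the central limit theorem of \citet{BLL}, Theorem~\ref{thm:main} gives
the exponent $(1+\sqrt\beta)^2$. The theorem also allows any number of stages.
Since $\log((n_j+1)/\alpha^2)\le n_j^2\log(2/\alpha^2)$, we may take
$H=(\sum_jn_j)^2\log(2/\alpha^2)$. At a fixed accuracy, replacing $K$ crude
samples therefore requires a total budget at least of order $\sqrt{\log K}$,
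however it is divided into stages.
\end{rem}

\subsection{Optimality of the exponent}

\begin{thm}\label{thm:sharp}
Fix $k\ge2$ and $\varepsilon\in(0,1)$. Suppose that $(d,p)=(1,0)$, or that
$(d,p)=(0,1)$ with an intensity $\mu=\mu_n$ such that $n\mu_n\to\infty$. There
are numbers $\gamma_n>0$ such that, for the payoffs $f(x)=e^{\gamma_nx}$ and as
$n\to\infty$,
\begin{enumerate}
\item[(i)] the sample average algorithm with $k$ stages of $n$ samples satisfies
$\err(M)\to0$;
\item[(ii)] $\bar M_K/\ce\to0$ in probability for any
$K=K_n\le n^{(1-\varepsilon)\Gamma(k,n,\um)}$.
\end{enumerate}
\end{thm}

The three rows of the table correspond to the Gaussian case, to a constant
$\mu_n$, and to $\mu_n=(\log n)/n$.

We treat both families together. In the Gaussian case, let $\eta(z)=z$,
$\sigma_z=1$, $I(y|z)=(y-z)^2/2$ and $F_b(z)=z+\sqrt{2b}$. In the Poisson case,
let $\eta(z)=\log(z/\mu)$ and $\sigma_z=\sqrt z$. For $z\le y$, put
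$W=dP_y/dP_z$ and $u=\eta(y)-\eta(z)$. Under $P_y$, the variable $\log W$ has
mean $I=I(y|z)$ and standard deviation $\tau=u\sigma_y$. We have
\begin{equation}\label{eq:tau}
\tau=\sqrt{2I}\quad\text{(Gaussian case)},\qquad
\tau\le\sqrt{2I}+I/\sqrt y\quad\text{(Poisson case)}.
\end{equation}
Indeed, in the Poisson case $I=y(u-1+e^{-u})\ge yu^2/(2+u)$, so that
$\tau^2\le2I+\tau I/\sqrt y$. We recall Theorem~1.1 of \citet{CD}, with its tail
terms bounded by Chebyshev's inequality.

\begin{lemma}\label{lem:cd}
Let $X_1,\dots,X_n$ be i.i.d.\ with law $P_z$, and let $t>0$. If $n=e^{I+t}$, then
for all $\varphi\in L^2(P_y)$,
\[
\E\Big|\frac1n\sum_lW(X_l)\varphi(X_l)-\int\varphi\,dP_y\Big|
\le\|\varphi\|_{L^2(P_y)}\Big(e^{-t/4}+\frac{4\tau}t\Big).
\]
If $n=e^{I-t}$, then
$\P\big(\frac1n\sum_lW(X_l)\ge\kappa\big)\le e^{-t/2}+4\tau^2/(\kappa t^2)$ for
all $\kappa\in(0,1)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
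Put $a=\log n$. By Lemma~\ref{lem:gamma}(iii), we can fix $\delta\in(0,1/4)$ such
that, with $b=(1-2\delta)a$ and $b'=(1+\delta)a$, for all $\um\in(0,\infty]$,
\begin{equation}\label{eq:delta}
b\,\Gamma_k(\um/b)\ge(1+\delta)
\max\big\{(1-\varepsilon)a\,\Gamma_k(\um/a),\;b'\,\Gamma_{k-1}(\um/b')\big\}.
\end{equation}

\emph{Step 1: the payoff.} We say that jumps are \emph{rare} if $p=1$ and
$\mu<e^{-a/\log a}$. Define
\[
x_0=y_0=z_0,\qquad x_j=F_{b'}(x_{j-1}),\qquad y_j=F_b(y_{j-1}),
\]
except that we set $y_1=1/2$ when jumps are rare. Let $s=y_k$ and
$\gamma_n=\eta(s)$, so that $f/\ce=dP_s/dP$.

By Lemma~\ref{lem:gamma}(ii), $F_b(e^{-a/\log a})$ and $F_b(1/2)$ tend to
infinity. So every $y_j$ with $j\ge1$ tends to infinity, apart from the
exceptional value $y_1=1/2$. Moreover,
\[
I(s|z_0)\sim b\,\Gamma_k(\um/b).
\]
This is an equality unless jumps are rare. If they are, then $1/n\le\mu<e^{-a/\log a}$
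for large $n$, so $\log\log(b/\mu)\sim\log a$. Hence
$s\sim b/\log^{(k-1)}a\sim b/\log^{(k)}(b/\mu)$ and $I(s|\mu)\sim s\log(b/\mu)$,
and Lemma~\ref{lem:gamma}(ii) gives the claim. By \eqref{eq:delta}, for large $n$,
\begin{equation}\label{eq:s}
I(s|z_0)\ge(1+\delta/2)\log K\qquad\text{and}\qquad x_{k-1}<s.
\end{equation}
We apply the second part of Lemma~\ref{lem:cd} to $K$ samples, with
$(z,y)=(z_0,s)$. By \eqref{eq:s}, $t$ is at least a fixed fraction of
$I(s|z_0)\to\infty$. By \eqref{eq:tau}, $\tau=o(I(s|z_0))$. This proves (ii).

\emph{Step 2: the pilot stages.} We show by induction that
$\P(y_j\le Z_j\le x_j)\to1$ for $j<k$. Condition on
$Z_{j-1}=z\in[y_{j-1},x_{j-1}]$; all the estimates below are uniform in $z$. By
Chernoff's bound, all the samples $X_l=X_{j,l}$ are at most $x_j$, with
probability at least $1-ne^{-b'}\to1$. On this event, $Z_j\le x_j<s$.

The function
\[
\bar X(t)=\frac{\sum_lX_le^{tX_l}}{\sum_le^{tX_l}}
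\]
is nondecreasing. The function $v_j$ is strictly convex and tends to infinity at
both ends of $\Theta$, provided, in the Poisson case, that some sample is
positive. It then has a unique minimizer, and Lemma~\ref{lem:foc} gives
\begin{equation}\label{eq:fix}
Z_j=\bar X\big(2\eta(s)-\eta(Z_j)-\eta(z)\big)\ge\bar X\big(\eta(s)-\eta(z)\big).
\end{equation}
It is enough to show that the right hand side is at least $y_j$ with probability
tending to one. As $y_j>0$, this also ensures that some sample is positive.

Suppose first that $j=1$ and jumps are rare. Since $\mu\to0$ and $n\mu\to\infty$,
at least $n\mu/2$ samples are positive with probability tending to one. In
$\bar X(\log(s/\mu))$, they have total weight at least $ns/2\ge n$, whereas the
null samples have total weight at most $n$. The right hand side of \eqref{eq:fix}
is thus at least $1/2=y_1$.

In all other cases, let $y=F_{(1-\delta)a}(z)$ and $u=\eta(y)-\eta(z)$. Then
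$y_j\le y\le x_j<s$. In particular $y\to\infty$, so $\tau=u\sigma_y=o(a)$ by
\eqref{eq:tau}. We apply Lemma~\ref{lem:cd} with $t=\delta a$ to $\varphi=1$ and
to $\varphi(x)=(x-y)/\sigma_y$. Taking the ratio shows that
$(\bar X(u)-y)/\sigma_y\to0$ in probability. The convex function $I(\cdot|z)$ has
derivative $u$ at $y$, so
\[
\delta a=I(y|z)-I(F_b(z)|z)\le u\,(y-F_b(z)).
\]
As $u\sigma_y=o(a)$, we have $y-\sigma_y\ge F_b(z)\ge y_j$ for large $n$. Hence
$\bar X(\eta(s)-\eta(z))\ge\bar X(u)\ge y_j$ with probability tending to one. This
completes the induction.

\emph{Step 3: the last stage.} Given $Z_{k-1}=z$, the ratio $M/\ce$ is an average
of $n$ copies of $dP_s/dP_z$. If $z\in[y_{k-1},x_{k-1}]$, then $z<s$ and
$I(s|z)\le b$. By \eqref{eq:tau} and Lemma~\ref{lem:cd} with $t\ge2\delta a$, the
conditional $L^1$ error tends to zero uniformly in such $z$. For any other $z$,
it is at most $2$. Together with Step 2, this proves (i).
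\end{proof}

\begin{rem}\label{rem:A}
Assumption \hyp{} cannot be dropped from Theorem~\ref{thm:main}. For a Gaussian
payoff $e^{\gamma x}$, two pilot values determine $\gamma$, and the choice
$\theta=\gamma$ gives zero variance however large $\gamma$ is.
\end{rem}

\section{Application to jump processes in finance}\label{sec:apps}

Consider assets driven on $[0,T]$ by a Brownian motion $W$ and by independent
compound Poisson processes, the smallest intensity being $\tilde\mu$. The model
is discretized on a regular grid with $J$ steps. The payoff is nonnegative, and
may be discontinuous and path dependent. We fix $\tilde\mu$ and $T$, and apply
Corollary~\ref{cor} to the two variants of the two stage method of \citet{BLL},
with $n$ samples per stage.

\paragraph{Reduced importance sampling.} The drifts and the intensities are
constant in time. The likelihood ratio then depends only on
$X=(W_T/\sqrt T,N_T)$, where $N_T$ is the vector of jump counts. We put the
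Brownian bridges and the sequences of unordered jump times and of jump sizes in
$U$. This variant is then the sample average algorithm with $\um=\tilde\mu T$.
Its exponent is at most
\[
(1+o(1))\,\frac{\log\log n}{\log\log\log n},
\]
uniformly in $J$ and in the number of assets. If only the drift is tuned, all the
jumps go into $U$ and the exponent is at most $4+o(1)$. By
Theorem~\ref{thm:sharp}, the first bound is attained by powers of a single pure
jump asset with a constant positive jump size, and the second by powers of a
Black--Scholes asset.

\paragraph{Full importance sampling.} Each time step has its own parameters, so
$X$ consists of all the normalized Brownian increments and Poisson increments,
and $\um=\tilde\mu T/J$. If $J=(\log n)^{o(1)}$, Lemma~\ref{lem:gamma}(ii) gives
the same bound as for the reduced variant. For any $J$, the exponent is at most
$(1+o(1))\log n/\log\log n$. This last bound remains valid if the jump sizes are
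divided into classes and one intensity is tuned per class and time step. We have
proved that it is attained for a single small intensity. We do not claim that the
full variant attains it when all the intensities of a fine grid are tuned
together.

\section{Conclusion}

We have bounded the gain of any importance sampling method which takes its drifts
and intensities in the convex hull of the initial parameter and its past samples.
The bound holds for each nonnegative payoff and does not involve the dimension.
For a fixed number of stages, the largest gain is polynomial for drifts and
superpolynomial for intensities, and the sample average algorithm already attains
it on the logarithmic scale in dimension one. Within this class, neither mixtures
nor a different selection criterion can raise the exponent. A larger exponent
requires more stages or a method outside the class, for instance one which
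extrapolates beyond its samples as in Remark~\ref{rem:A}, or which also adapts the
covariance.

\end{document}
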